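# How many inertial channels are needed to observe the relative motion of a kinematic chain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnetometer-free tracking of a kinematic chain normally uses a triaxial gyroscope and a triaxial accelerometer on every segment. Kok, Eckhoff, Weygers and Seel proved that these $6N$ scalar channels determine the relative orientations of $N$ segments under a mild condition on the motion. We ask how many channels are needed to determine the relative orientations on some nonempty open set of motions. We consider trees of rigid segments with ball joints, known geometry, smooth motions and ideal sensors, with no accelerometer at a joint centre. We show that any layout of at most $3N+2$ single-axis gyroscopes and accelerometers leaves an open dense set of motions ambiguous. For $N=2$, this bound assumes that the accelerometer axes of each segment share one location. We then show that $3N+3$ channels suffice. One triaxial gyroscope for the whole chain and one triaxial accelerometer per segment determine all relative orientations, globally and without initial values, on a set of motions that is $C^\infty$-open and $C^1$-dense. For this layout, $C^1$ cannot be replaced by $C^2$. The information comes from isolated instants at which the joint constraint is singular.

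## 1 Introduction

Inertial measurement units (IMUs) are used to track articulated systems such as human limbs, manipulators and linked aerial vehicles. Because indoor magnetic fields are unreliable, many methods use only gyroscopes and accelerometers, together with the fact that neighbouring segments share a joint centre.

Kok, Eckhoff, Weygers and Seel [1] gave a sufficient condition for this to work. If both segments carry a complete IMU, their relative orientation is observable whenever the specific force of the joint centre is linearly independent of its time derivative. Little can be gained by weakening this condition, since a specific force of constant direction leaves the rotation about that direction undetermined. The assumption on the sensors leaves more room. A chain of $N$ segments with ball joints has $3N+3$ degrees of freedom, whereas complete IMUs deliver $6N$ scalar signals, which we call channels.

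In this work we determine how far the number of channels can be reduced. As in the analysis of [1], the geometry is known, the sensors are free of noise and bias, motions are smooth, and the joints have an unrestricted range. We also assume that no accelerometer lies at a joint centre. We require the relative orientations to be determined on a nonempty open set of motions, so that observability does not depend on performing one motion exactly.

A first count suggests that more than $3N+3$ channels are needed. With as many differential equations as unknown functions, the initial conditions appear to remain free. However, the equations have singular points, and we show that a suitable motion prevents every wrong solution from existing on the whole measurement interval. Our contributions are the following.

1. We prove that with at most $3N+2$ channels, an open dense set of motions is unobservable (Theorem 1). For $N\ge3$, the types, axes and positions of the sensors are arbitrary. For $N=2$, the accelerometer axes of each segment must share one location, as they do in an IMU.
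2. We prove that the bound is attained by removing all triaxial gyroscopes but one (Theorem 2). A $C^1$-dense open set of observable motions is obtained by briefly shaking the chain. Up to scaling, the same shake serves all chains and all generic motions.
3. For a single joint, we show that the orientation during part of the shake depends Lipschitz continuously on the data, measured in the $C^2$ norm (Proposition 1).
4. We show that this layout needs the singular points (Proposition 2). In particular, the condition of [1] is no longer sufficient, and the observable motions are not $C^2$-dense.

## 2 Related work

### 2.1 Full and reduced sensor setups

The joint-centre constraint underlies the estimators of Weygers et al. [2] and the analysis in [1]. Recent work also estimates the sensor positions online [3], and [4] reviews the field. These methods use a complete IMU on each segment.

Reduced setups have relied on additional structure. Eckhoff et al. [5] give an observability condition for two hinge joints whose middle segment carries no sensor. Von Marcard et al. [6] use a statistical body model. Bagalà et al. [7] reconstruct planar chains from single-axis accelerometers. For a single rigid body, Chen, Lee and DeBra [8] replace the gyroscope by an array of six accelerometers and obtain the angular velocity by integration from an initial value. We are not aware of an earlier sharp channel count for chains with unrestricted ball joints, or of a global observability result for such chains with a single gyroscope.

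### 2.2 Observability with unknown inputs

When a gyroscope is removed, the angular velocity of its segment becomes an unknown input. Martinelli [9] gives a general rank procedure for weak local observability with unknown inputs. Our positive result is of a different kind, because on a short interval around a generic instant the system is unobservable.

Our lower bound uses the differential-algebraic notion of rank introduced into control theory by Fliess [10], see also [11, 12]. The local parametrisation in Lemma 2 is a standard idea from that theory. A count of degrees of freedom alone does not give the bound, since only $3N-3$ relative coordinates have to be recovered. We use the Coriolis acceleration to show that they cannot be separated from the other six.

It is known that singular points impose compatibility conditions in system inversion [13] and in constrained differential equations [14]. We use such conditions to obtain global uniqueness.

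## 3 Modelling

### 3.1 Modelling the chain and its sensors

A chain consists of $N\ge2$ rigid segments, connected by ball joints to form a tree. Segment $k$ has orientation $R_k$ and a reference point at position $c_k$. A *motion* is a $C^\infty$ curve
$$(c_1,R_1,\dots,R_N):[0,T]\to\mathbb R^3\times SO(3)^N .$$
Sets of motions carry the $C^\infty$ topology unless stated otherwise. The *relative orientations* are the matrices $R_i^{\mathsf T}R_j$ for adjacent segments $i,j$.

The angular velocity $\omega_k$ and the specific force $b_k$, both in the segment frame, are given by $\dot R_k=R_k[\omega_k\times]$ and $b_k=R_k^{\mathsf T}(\ddot c_k-g)$, where $g$ is gravity. A *channel* on segment $k$ with axis $a\neq0$ is either a gyroscope axis or an accelerometer axis at an offset $r$ from the reference point. Their readings are, respectively,
$$a\cdot\omega_k,\qquad a\cdot\big(b_k+\dot\omega_k\times r+\omega_k\times(\omega_k\times r)\big). \tag{1}$$
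A *layout* is a finite set of channels. Throughout, no accelerometer lies at a joint centre of its segment.

The *single-gyroscope layout* has a triaxial accelerometer on every segment and a triaxial gyroscope on segment 1, which we call the root. It has $3N+3$ channels.

### 3.2 Modelling a segment without a gyroscope

Consider a segment $j\ne1$ in the single-gyroscope layout. Let $c_j$ be the centre of the joint to its parent. Choose the segment frame so that the accelerometer is at $r_je_3$, with $r_j>0$. Write $R=R_j$ and $f=(\ddot c_j-g)/r_j$, and let $y$ be the accelerometer reading divided by $r_j$. The joint constraint of [1] becomes
$$Ry=f+\ddot u,\qquad u=Re_3. \tag{2}$$
Once the motion of the parent is known, $f$ and $y$ are data and $R$ is the unknown.

Put
$$\alpha=y_3,\qquad \beta=(y_1^2+y_2^2)^{1/2},\qquad v=\dot u,\qquad V=|v|,\qquad w=f+\ddot u-\alpha u .$$
Then $w\perp u$ and $|w|=\beta$. Where $\beta>0$, the curve $u$ determines $R$, because $R$ maps $e_3$ to $u$ and $(y_1,y_2,0)$ to $w$. From $u\cdot\ddot u=-V^2$ we obtain the first of the following identities, and differentiating it gives the second:
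$$V^2=u\cdot f-\alpha,\qquad 2\,v\cdot w=3\,v\cdot f+u\cdot\dot f-\dot\alpha. \tag{3}$$
Where $V>0$, let $e=v/V$ and $n=u\times e$, and write $w=pe+qn$. Then
$$\ddot u=\alpha u+pe+qn-f,\qquad p=\frac{3v\cdot f+u\cdot\dot f-\dot\alpha}{2V},\qquad q^2=\beta^2-p^2. \tag{4}$$
Given the sign of $q$, this is an ordinary differential equation for $u$. It is singular where $q=0$, and we call such an instant a *fold* of the segment.

A motion is *regular* if every non-root segment satisfies $V>0$, $\beta>0$ and $(q,\dot q)\ne(0,0)$ throughout $[0,T]$. Regular motions form an open set. They are also dense, by Thom's jet transversality theorem [15]. Indeed, the map from 2-jets of motions to $(u,v,f+\ddot u)\in TS^2\times\mathbb R^3$ is a submersion, the conditions $v=0$ and $w=0$ each have codimension two, and $\{v\neq0,\ q=0\}$ is a hypersurface.

## 4 Observability analysis

The definition in [1] concerns the data at one instant. We allow the whole record to be used.

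**Definition 1.** A motion is *observable* for a layout if every motion with the same readings on $[0,T]$ has the same relative orientations on $[0,T]$. It is *robustly observable* if all motions in a neighbourhood of it are observable.

The competing motion is an arbitrary smooth motion. It need not be regular or close to the true one.

### 4.1 Layouts with fewer than $3N+3$ channels

Using Cayley parameters for the rotations, we obtain rational coordinates $x=(x_1,\dots,x_{3N+3})$ on a dense open set of configurations. Let $\mathcal F$ be the field of real rational functions of $x$ and its time derivatives. Every channel is an element of $\mathcal F$. We identify vectors and matrices with their sets of entries.

For $S\subset\mathcal F$, let $\mathbb R\langle S\rangle$ be the differential field generated by $S$. Let $\operatorname{cl}S$ consist of the elements of $\mathcal F$ that satisfy a nontrivial polynomial differential equation over $\mathbb R\langle S\rangle$. We use the following standard facts [12, Ch. II]. The set $\operatorname{cl}S$ is a differential field, and $\operatorname{cl}$ is the closure operator of a matroid. Its rank function $\operatorname{rk}$ is the differential transcendence degree, and $\operatorname{rk}\mathcal F=3N+3$.

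Let $Y$ be the set of channels, and let $\mathcal P$ be the set of the $3N-3$ Cayley parameters of the relative orientations. The set $\mathcal P$ is independent over the pose of any one segment. For all $k$ and $l$,
$$\omega_l\subset\operatorname{cl}(\mathcal P\cup\omega_k),\qquad \operatorname{cl}(\mathcal P\cup\omega_k\cup b_k)=\mathcal F. \tag{5}$$

**Lemma 1.** *Root the tree at any segment. Let $j$ be a segment with parent $i$, and put $W=R_i^{\mathsf T}R_j$. Let $\mathcal F_j$ be the differential field generated by the pose of the root and all relative orientations except $W$. If $S\subset\mathcal F_j$ and some channel on $j$ lies in $\operatorname{cl}(S\cup W)$, then $\omega_i\subset\operatorname{cl}S$.*

*Proof.* Let $\dot W=W[\Omega\times]$, so that $\omega_j=W^{\mathsf T}\omega_i+\Omega$. Take the joint centre as the reference point of $j$. By (1), the channel has the form
$$h=\sum_{\lambda=1}^K m_\lambda(W,\Omega,\dot\Omega)\,z_\lambda ,$$
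where $z_\lambda\in\mathcal F_j$ and the $m_\lambda$ are polynomials that are linearly independent as real functions on $SO(3)\times\mathbb R^6$.

Adjoin to $\mathcal F_j$ independent copies $W_1,\dots,W_K$ of $W$. The corresponding copy $h_k$ of $h$ is differentially algebraic over $\mathbb R\langle S\cup W_k\rangle$. The $K\times K$ matrix obtained by evaluating the $m_\lambda$ at these copies is invertible, because the $m_\lambda$ are linearly independent. Hence each $z_\lambda$ is differentially algebraic over $\mathbb R\langle S\cup W_1\cup\dots\cup W_K\rangle$. The copies are independent over $\mathcal F_j$, which contains $S$ and $z_\lambda$, so $z_\lambda\in\operatorname{cl}S$.

It follows that substituting any real constants for $(W,\Omega,\dot\Omega)$ in $h$ gives an element of $\operatorname{cl}S$. For a gyroscope, the choice $\Omega=0$ gives $\omega_i\cdot Wa$. For an accelerometer, set $\dot\Omega=0$. The part of $h$ that is odd in $\Omega$ is the Coriolis term
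$$2\,\omega_i\cdot W\big((\Omega\times r)\times a\big).$$
Since $r\ne0$, we can choose $\Omega$ with $(\Omega\times r)\times a\ne0$. In both cases, varying $W$ gives all components of $\omega_i$. ∎

**Lemma 2.** *Suppose that $\mathcal P\not\subset\operatorname{cl}Y$, and let $J\subset[0,T]$ be an interval of positive length. For an open dense set of motions, there is another motion with the same readings and different relative orientations, and the two motions agree outside $J$.*

*Proof.* Take $\psi\in\mathcal P\setminus\operatorname{cl}Y$ and a matroid basis $z'$ of $Y$. Extend $(z',\psi)$ to a matroid basis $z$ of $\mathcal F$. Each $x_i$ is differentially algebraic over $\mathbb R\langle z\rangle$, so $\mathcal F$ has a finite ordinary transcendence basis $\xi=(\xi_1,\dots,\xi_m)$ over $\mathbb R\langle z\rangle$. Near any jet outside a proper algebraic set, the implicit function theorem gives
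$$x=X(\xi,z,\dots,z^{(l)}),\qquad \dot\xi=\Xi(\xi,z,\dots,z^{(l)}) \tag{6}$$
for some $l$ and analytic maps $X,\Xi$.

The functions $\xi,z,\dot z,\dots$ are algebraically independent, so any fixed finite number of them define a submersion at a generic jet. The identities that recover $(\xi,z)$ from $X$ and its derivatives along (6) therefore hold on an open set of their arguments. Consequently, we may prescribe any nearby curve $z$ and solve (6), and we obtain a motion that has these values of $z$ and $\xi$.

Near a generic jet, each channel also satisfies an explicit differential equation, possibly of order zero, that is driven only by $z'$ and its derivatives. Two nearby motions that agree initially and have the same $z'$ thus have the same readings.

Now let $U$ be a nonempty open set of motions. After shrinking $U$, the description above is valid for all motions in $U$ on a neighbourhood of some interval $[t_1,t_2]$ in the interior of $J$. Choose linearly independent smooth functions $\varphi_0,\dots,\varphi_m$ with support in $(t_1,t_2)$. For $x\in U$ and small $\lambda\in\mathbb R^{m+1}$, replace $\psi$ by $\psi+\sum_i\lambda_i\varphi_i$. Keep the rest of $z$ and the value $\xi(t_1)$, and solve (6). Denote the resulting value of $\xi(t_2)$ by $E_x(\lambda)\in\mathbb R^m$.

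The rank of $dE_x(0)$ attains its maximum over $U$ on a nonempty open subset $U'$. Let $x\in U'$. For small $\lambda$, the modified curve on $[t_1,t_2]$ extends to a motion $x_\lambda\in U$, and $dE_x(\lambda)=dE_{x_\lambda}(0)$. Hence $E_x$ has constant rank near $0$, and this rank is at most $m$. By the constant rank theorem, there is a small $\lambda\ne0$ with $E_x(\lambda)=E_x(0)$.

The corresponding curve agrees with $x$ near $t_1$ and $t_2$, so it can be spliced into $x$. The new motion has the same readings and a different $\psi$. As $U$ was arbitrary, the lemma follows. ∎

**Theorem 1.** *Consider a layout with at most $3N+2$ channels. If $N=2$, assume that the accelerometer axes of each segment share one location. For every interval $J\subset[0,T]$ of positive length, there is an open dense set of motions whose relative orientations on $J$ are not determined by the readings on $[0,T]$. In particular, no motion is robustly observable.*

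*Proof.* On each segment, choose a basis of the span of its accelerometer axes. Let $s$ be the total number of chosen axes.

*The case $s\le2$.* By transversality, for an open dense set of motions the chosen axes are linearly independent in space at all times. Replace $R_1$ by $HR_1$, where $H\ne I$ is a constant rotation close to the identity, and keep the other orientations. This changes a relative orientation at every instant and changes no $\omega_k$. By (1), all readings are preserved if the components of the $b_k$ along the chosen axes are preserved. These are $s$ linear equations for $\ddot c_1(t)$, of full row rank for every $t$, so they have a smooth solution.

*The case $s\ge3$.* By Lemma 2, it suffices to derive a contradiction from $\mathcal P\subset\operatorname{cl}Y$.

Suppose first that some $\omega_k\subset\operatorname{cl}Y$. By (5), this then holds for all $k$. An accelerometer axis $a$ on segment $l$ now gives $(R_1^{\mathsf T}R_la)\cdot b_1\in\operatorname{cl}Y$. Three of these directions are generically independent, so $b_1\subset\operatorname{cl}Y$. By (5), $\operatorname{rk}Y=3N+3$, which is impossible. Thus
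$$\omega_k\not\subset\operatorname{cl}Y\quad\text{for every }k. \tag{7}$$

Let $k$ be a leaf, $Y_k$ its set of channels and $Y'$ the set of other channels. Let $W$ be its orientation relative to its neighbour, which we take as the root. Then
$$\operatorname{rk}Y\ge\operatorname{rk}(Y'\cup W)=\operatorname{rk}Y'+3,$$
so $Y_k$ is nonempty. By Lemma 1 and (7), no channel of $Y_k$ lies in $\operatorname{cl}(Y'\cup W)$. Hence $\operatorname{rk}Y\ge\operatorname{rk}Y'+4$, and therefore
$$\operatorname{rk}Y_k\ge4\quad\text{for every leaf }k. \tag{8}$$

Let $N\ge3$. We claim that at least three segments carry channels. By (8), we only need to consider a path. In a path, the poses of all segments except one interior segment have rank at most $3N+2$, since they do not involve its rotation about a line through its two joint centres. Together with $\mathcal P$, these poses generate $\mathcal F$. If that interior segment had no channel, we would thus have $\mathcal P\not\subset\operatorname{cl}Y$. This proves the claim.

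Root the tree at a leaf $k$. Choose channels $h_j,h_l$ on two further segments $j\neq l$, labelled so that $j$ is not a descendant of $l$. By (8), $\operatorname{rk}(\mathcal P\cup Y_k)\ge3N+1$. Lemma 1 and (7) give
$$h_j\notin\operatorname{cl}(\mathcal P\cup Y_k),\qquad h_l\notin\operatorname{cl}(\mathcal P\cup Y_k\cup\{h_j\}).$$
Hence $\operatorname{rk}Y=\operatorname{rk}(\mathcal P\cup Y)\ge3N+3$, a contradiction.

Let $N=2$. By (8), each segment has exactly four channels, and these four are independent. At most three of them are accelerometer axes, since those share a location. If one segment has two gyroscope axes, then these and a gyroscope axis of the other segment are generically independent directions. This gives $\omega_1\subset\operatorname{cl}Y$, contrary to (7). So both segments carry a triaxial accelerometer.

Let $\zeta(t)$ be the vector in space from one accelerometer to the other, and put $a_i=R_1^{\mathsf T}\zeta^{(i)}$ for $i=0,1,2$. Neither accelerometer is at the joint centre, so these three vectors are generically independent. The vectors $a_0$ and $a_2$ lie in $\operatorname{cl}Y$, and so do
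$$a_0\cdot a_1=\tfrac12\tfrac{d}{dt}|a_0|^2,\qquad |a_1|^2=\tfrac12\tfrac{d^2}{dt^2}|a_0|^2-a_0\cdot a_2,\qquad a_1\cdot a_2=\tfrac12\tfrac{d}{dt}|a_1|^2 .$$
These determine $a_1$ up to two choices, so $a_1\subset\operatorname{cl}Y$. Finally, the equations $\omega_1\times a_0=a_1-\dot a_0$ and $\omega_1\times a_1=a_2-\dot a_1$ give $\omega_1\subset\operatorname{cl}Y$, contrary to (7). ∎

### 4.2 One joint without a second gyroscope

We now construct a profile $F$ for the specific force $f$ under which (2) has only one solution. At a fold, the inequality $|v\cdot w|\le V\beta$ is tight for the true motion, and every competing solution must still satisfy it. To leading order, this bounds the functional
$$\ell_\tau(D)=3F(\tau)\cdot\dot D(\tau)+\dot F(\tau)\cdot D(\tau)$$
of the difference $D$ between the two solutions. The two outer parts of the profile use these inequalities to confine $D$. The middle part then forces $D=0$.

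The outer parts are copies of
$$L(t)=(2+\sin t,\ \sin2t,\ -\cos t),\qquad t\in J_0=[-\pi/4,\ 137\pi/4].$$
The zeros of $L_2$ are $\tau_k=k\pi/2$ for $k=0,\dots,68$. Below, the $C^k$ norm is the largest supremum norm of the derivatives of order at most $k$.

**Lemma 3.** *Let $F=L$ in the definition of $\ell_\tau$. There are $\gamma,C_0>0$ such that every $D\in C^2(J_0,\mathbb R^3)$ with $|\ddot D|\le8$ satisfies*
$$\max_k\ell_{\tau_k}(D)\ge\gamma\|D\|_{C^1(J_0)}-C_0 .$$

*Proof.* Such a function is within a bounded $C^1$ distance of an affine function. By compactness, it suffices to show that an affine function $D=A+Bt$ vanishes if all $\ell_{\tau_k}(D)\le0$.

We have $|L(\tau_k)|\le3$, and $\dot L(\tau_k)$ runs periodically through
$$(1,2,0),\quad(0,-2,1),\quad(-1,2,0),\quad(0,-2,-1).$$
The largest inner product of these four vectors with a vector $X$ is
$$\max\big(|X_1|+2X_2,\ |X_3|-2X_2\big)\ge\tfrac25|X|.$$
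Let $t_*\in\{0,32\pi\}$. At the four zeros in $[t_*,t_*+3\pi/2]$, the hypothesis gives
$$\dot L(\tau_k)\cdot D(t_*)\le\big(9+\tfrac{3\pi}{2}\sqrt5\big)|B|\le20|B| .$$
Hence $|D(t_*)|\le50|B|$, and so $32\pi|B|\le100|B|$. This forces $B=0$ and then $A=0$. ∎

Put $M=2C_0/\gamma$. Let $I$ be the union of three consecutive closed intervals $I_-,I_0,I_+$. Fix a smooth map $F:I\to\mathbb R^3$ with $F_1>0$ and the following properties.

- On each of $I_-$ and $I_+$, it is a time translate of $L|_{J_0}$.
- On $I_0$, the component $F_2$ has exactly three zeros $\theta_1<\theta_2<\theta_3$, and they are simple.
- The integrals of $F_2$ over the four resulting subintervals of $I_0$ are $M,-2M,4M,-8M$.
- $\dot F_1(\theta_1)=\dot F_1(\theta_2)=0$ and $\dot F_1(\theta_3)\ne0$.

These requirements are compatible, since $F_2=1$ at the left end of $I_0$ and $F_2=-1$ at its right end.

**Proposition 1.** *There are $\delta,C>0$ with the following property. Let $(R,f,y)$ be a smooth solution of (2) on $I$. Let $u_0,v_0,V_0$ be the values of $u,v,V$ at the left end of $I$. Suppose that $\|\dot R\|_{C^0}<1$ and that, for some $\mu>0$,*
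$$\|f/\mu-F\|_{C^2}<\delta,\quad \|\ddot u/\mu\|_{C^1}<\delta,\quad \mu<\delta V_0,\quad |u_0-e_3|<\delta,\quad |v_0/V_0-e_1|<\delta. \tag{9}$$
*Let $(\tilde R,\tilde f,\tilde y)$ be any smooth solution of (2) on $I$ with*
$$\sigma:=\|\tilde f-f\|_{C^2}+\|\tilde y-y\|_{C^2}\le\mu^4 .$$
*Then $\|\tilde R-R\|\le C\sigma/\mu^4$ on $I_0$. In particular, $f$ and $y$ determine $R$ on $I_0$.*

*Proof.* We show that, for small $\delta$,
$$\|\tilde u-u\|_{C^2(I_0)}\le\sigma/\mu^3. \tag{10}$$
Step 1 shows that $\beta/\mu$ is bounded away from zero for small $\delta$. Since $R$ maps $e_3$ to $u$ and $(y_1,y_2,0)$ to $w$, the proposition follows from (10).

Suppose that (10) fails along a sequence with $\delta\to0$. All limits and all symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence. We pass to subsequences when needed. Put
$$\eta=\mu/V_0,\qquad \Phi=f/\mu,\qquad D=(\tilde u-u)/\mu,\qquad \kappa=\|D\|_{C^2(I_0)} .$$
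Then $\eta\to0$, $\kappa>0$ and $\sigma\le\mu^4\min(1,\kappa)$.

*Step 1: preliminary estimates.* At the left end of $I$ we have $V_0^2=-u\cdot\ddot u\le\delta\mu\le\delta^2V_0$. Thus $V_0\to0$ and $\mu\le\eta$. By (9), $v/V_0\to e_1$ and $(e,n,u)\to(e_1,e_2,e_3)$ in $C^1$. With $P=p/\mu$ and $Q=q/\mu$, it follows that
$$(P,Q,\alpha/\mu)\to F\quad\text{in }C^1(I).$$
Moreover, $y=O(\mu)$ in $C^1$.

Equation (2) gives $\ddot{\tilde u}=O(\mu)$ and $|\ddot D|\le2|F|+o(1)$. Since $\tilde V^2=-\tilde u\cdot\ddot{\tilde u}$, the curve $\tilde u$ is bounded in $C^2$. Subtracting the identities (3) for the two solutions gives
$$\tilde V^2-V^2=\mu^2\,\Phi\cdot D+O(\sigma), \tag{11}$$
$$2(\tilde v\cdot\tilde w-v\cdot w)=\mu^2\big(3\Phi\cdot\dot D+\dot\Phi\cdot D\big)+O(\sigma). \tag{12}$$
Both remainders are $O(\sigma)$ in $C^1$, and so is $\tilde\beta^2-\beta^2$.

*Step 2: the outer parts confine the competitor.* Each zero $\tau$ of $F_2$ in $I_\pm$ is a limit of zeros of $Q$. At these zeros $P>0$, so $v\cdot w=V\beta$, and
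$$\tilde v\cdot\tilde w-v\cdot w\le\tilde V\tilde\beta-V\beta\le\frac{\beta}{V}\,|\tilde V^2-V^2|+O(\sigma).$$
Since $\beta/V=O(\eta)$, equations (11) and (12) give
$$3\Phi\cdot\dot D+\dot\Phi\cdot D\le O(\eta|D|+\mu^2)$$
there. On $I_\pm$ we eventually have $|\ddot D|\le8$. Hence $\ell_\tau(D)\le o(1)\,(1+\|D\|_{C^1(I_\pm)})$, and Lemma 3 yields
$$\|D\|_{C^1(I_\pm)}\le M/2+o(1). \tag{13}$$
As $\ddot D$ is bounded on $I$, it follows that $\kappa=O(1)$.

*Step 3: estimates on the middle part.* From here on we work on $I_0$. We have $(\tilde v-v)/V_0=\eta\dot D=O(\eta\kappa)$ in $C^1$. Hence $\tilde V/V_0\to1$ in $C^1$, and $\tilde e,\tilde n$ are defined and differ from $e,n$ by $O(\eta\kappa)$. Put $\tilde P=\tilde p/\mu$ and $\tilde Q=\tilde q/\mu$.

By (11), $(\tilde V-V)/\mu=O(\eta\kappa)$ in $C^1$. Substituting $\tilde v\cdot\tilde w-v\cdot w=\tilde V(\tilde p-p)+p(\tilde V-V)$ in (12) gives
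$$\tilde P-P=\frac{\mu}{2\tilde V}\Big(3\Phi\cdot\dot D+\dot\Phi\cdot D+O(\eta\kappa)\Big)=O(\eta\kappa)\quad\text{in }C^1. \tag{14}$$
By (4), therefore,
$$G:=Q^2-\tilde Q^2=\tilde P^2-P^2+O(\eta^2\kappa)=O(\eta\kappa)\quad\text{in }C^1, \tag{15}$$
$$\ddot D=(\tilde Q-Q)\,\tilde n+O(\eta\kappa)\quad\text{in }C^0. \tag{16}$$

*Step 4: the competitor has the correct signs.* The function $\tilde Q$ is continuous, and $\tilde Q^2\to F_2^2$ uniformly. Along a subsequence, $\tilde Q$ therefore converges pointwise to $F_2$ or to $-F_2$ on each of the four subintervals of $I_0$.

By (16) and dominated convergence, $\int_{I_0}\ddot D_2$ tends to $-2$ times the integral of $F_2$ over the subintervals with limit $-F_2$. Every nonempty subsum of $M,-2M,4M,-8M$ has modulus at least $M$. If any such subinterval existed, the limit would have modulus at least $2M$. However, (13) gives $|\int_{I_0}\ddot D_2|\le M+o(1)$. Thus $\tilde Q\to F_2$ on all four subintervals.

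*Step 5: the folds of the two solutions nearly coincide.* The function $Q$ has exactly three zeros $t_k\to\theta_k$, and $|Q(t)|\ge c\min_k|t-t_k|$ for a fixed $c>0$. By Step 4, $\tilde Q$ has a zero near each $\theta_k$. All its zeros approach these three points.

At any zero $\tilde t$ of $\tilde Q$ near $\theta_k$, we have $G=Q^2$ and $\dot G=2Q\dot Q$. Since $\dot Q$ is bounded away from zero there, (15) gives
$$|\tilde t-t_k|\le\rho:=C_1\eta\kappa$$
for a fixed $C_1>0$. Hence $G(\tilde t)=O(\rho^2)$. Using (15) again,
$$G(t)=O\big(\rho^2+\rho|t-t_k|\big),\qquad k=1,2,3. \tag{17}$$
Within distance $\rho$ of a point $t_k$, both $Q$ and $\tilde Q$ are thus $O(\rho)$. Elsewhere $\tilde Q$ has no zero, so by Step 4 it has the sign of $Q$. There we get $|\tilde Q-Q|\le|G|/|Q|=O(\rho)$. By (16), $\ddot D=O(\eta\kappa)$ on all of $I_0$.

*Step 6: three folds remove the remaining freedom.* By Step 5, a subsequence of $D/\kappa$ converges in $C^2(I_0)$ to an affine function $A+Bt$ of norm one.

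The identity $(u+\tilde u)\cdot D=0$ gives $A_3=B_3=0$. Equation (11) gives $(v+\tilde v)\cdot\dot D/V_0=O(\eta\kappa)$, so $B_1=0$.

By (15), (17) and $P\to F_1>0$, we have $\tilde P-P=O(\eta^2\kappa)$ at each $t_k$. Equation (14) then gives $\ell_{\theta_k}(A+Bt)=0$. Since $F(\theta_k)\cdot B=F_2(\theta_k)B_2=0$, this reads
$$\dot F_1(\theta_k)A_1+\dot F_2(\theta_k)(A_2+B_2\theta_k)=0,\qquad k=1,2,3 .$$
The first two equations give $A_2=B_2=0$, and the third gives $A_1=0$. This contradicts the normalisation. ∎

### 4.3 The whole chain with $3N+3$ channels

Proposition 1 determines the orientation on one interval. The next lemma carries it through all other folds.

**Lemma 4.** *Let $(R,f,y)$ belong to a non-root segment of a regular motion. Let $\tilde R$ be a smooth solution of (2) with the same $f$ and $y$. If $\tilde R=R$ on an interval of positive length, then $\tilde R=R$ on $[0,T]$.*

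*Proof.* Otherwise the maximal interval of agreement containing the given one has an endpoint $t_*\in(0,T)$. All derivatives of $d=\tilde u-u$ vanish at $t_*$. Put $\chi=|d|+|\dot d|$. Near $t_*$ we have $\tilde V>0$, and (4) gives $\tilde p-p=O(\chi)$.

The function $q+\tilde q$ has the same Taylor series at $t_*$ as $2q$. By regularity, $|q+\tilde q|\ge c|t-t_*|$ near $t_*$ for some $c>0$. From $\tilde q^2-q^2=p^2-\tilde p^2$ and (4), we obtain $\ddot d=O(\chi/|t-t_*|)$. For $t'$ strictly between $t_*$ and $t$, Gronwall's inequality gives
$$\chi(t)\le\chi(t')\left(\frac{|t-t_*|}{|t'-t_*|}\right)^{C_2}$$
with a fixed $C_2$. Since $d$ vanishes to infinite order at $t_*$, letting $t'\to t_*$ gives $\chi(t)=0$. As $\beta>0$, we get $\tilde R=R$ near $t_*$, a contradiction. ∎

**Theorem 2.** *There is a smooth, compactly supported curve $\Gamma:\mathbb R\to\mathbb R^3$ such that the following holds for every chain with the single-gyroscope layout. Take a motion and an instant $t_0\in(0,T)$ at which $V>0$ for every non-root segment. Translate the whole chain by*
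$$\Lambda\varepsilon^2\,\Gamma\big((t-t_0)/\varepsilon\big). \tag{18}$$
*If $\Lambda$ is sufficiently large and then $\varepsilon>0$ is sufficiently small, every regular motion in a neighbourhood of the translated motion is robustly observable. In particular, robustly observable motions are dense in the $C^1$ topology.*

*Proof.* Choose rotations $H_1,\dots,H_m$ such that every rotation is within $\delta/2$ of one of them in operator norm. Choose disjoint translates $s_i+I$ of $I$. Let $\Gamma$ be a smooth, compactly supported curve with
$$\ddot\Gamma(s_i+\tau)=H_iF(\tau),\qquad\tau\in I,\quad i=1,\dots,m .$$

Fix a non-root segment $j$, and choose $H_i$ within $\delta/2$ of the matrix with columns $e,n,u$ at $t_0$. Substitute $t=t_0+\varepsilon(s_i+\tau)$, and replace the triple $(R,f,y)$ of the translated motion by $(H_i^{\mathsf T}R,\ \varepsilon^2H_i^{\mathsf T}f,\ \varepsilon^2y)$. This preserves (2). With $\mu=\Lambda\varepsilon^2/r_j$, the new quantities on $I$ satisfy
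$$\|f-\mu F\|_{C^2}=O(\varepsilon^2),\quad \|\ddot u\|_{C^1}=O(\varepsilon^2),\quad \|\dot R\|_{C^0}=O(\varepsilon),\quad V_0=\varepsilon V(t_0)+O(\varepsilon^2),$$
with constants independent of $\Lambda$.

The first two quantities in (9) are thus $O(1/\Lambda)$. Also $\mu/V_0=O(\Lambda\varepsilon)$, and the last two quantities in (9) are at most $\delta/2+O(\varepsilon)$. For large $\Lambda$ and then small $\varepsilon$, the hypotheses of Proposition 1 hold for every non-root segment on its own interval. They are strict inequalities, so they hold in a neighbourhood $U$ of the translated motion.

Take a regular motion in $U$ and any competitor with the same readings. The gyroscope gives $\tilde R_1=HR_1$ for a constant rotation $H$. Apply to the competitor the transformation of space
$$x\mapsto H^{\mathsf T}(x-gt^2/2)+gt^2/2,$$
which changes neither its readings nor its relative orientations. Then $\tilde R_1=R_1$. The root accelerometer now shows that every point of the root has the same acceleration in both motions.

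Suppose that the parent of $j$ has the same orientation and the same accelerations in both motions. Then $R_j$ and $\tilde R_j$ solve (2) with the same $f$ and $y$. By Proposition 1 they agree on an interval, and by Lemma 4 they agree on $[0,T]$. All points of segment $j$ then have the same accelerations as well. Induction along the tree proves observability. It is robust because the regular motions in $U$ form an open set.

For the last claim, first approximate a given motion by a regular one. Add (18), whose $C^1$ norm is $O(\Lambda\varepsilon)$, and approximate the result by a regular motion in $U$. ∎

**Remark 1.** The proof recovers every $R_k$ up to one common constant rotation. The signals of the $N-1$ discarded gyroscopes are therefore determined too.

### 4.4 Motions without folds

With complete IMUs, the result of [1] gives observability for generic motions. The single-gyroscope layout asks more of the motion.

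**Proposition 2.** *In the single-gyroscope layout, suppose that a non-root leaf satisfies $V>0$ and $q\ne0$ on $[0,T]$. Then the motion belongs to a three-parameter family of motions with the same readings and different relative orientations. In particular, the observable motions are not dense in the $C^2$ topology.*

*Proof.* Keep all other segments, and hence $f$, unchanged. Near the true trajectory in $TS^2$, consider the smooth differential equation
$$\ddot u=(u\cdot f-V^2)u+pe+qn-f,$$
where $p$ and $q$ are given by (4) and $q$ has its true sign. By the formula for $p$, the quantity $u\cdot f-V^2-\alpha$ is constant along solutions. Since $V>0$, the initial values for which it vanishes form a three-dimensional manifold.

Initial values on this manifold near the true one give solutions on $[0,T]$. They satisfy $f+\ddot u=\alpha u+w$ with $w\perp u$ and $|w|=\beta>0$, so each defines a solution of (2). Different initial values give different orientation histories of the leaf.

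The hypothesis is equivalent to $\det(u,\dot u,f+\ddot u)\ne0$ on $[0,T]$, which is a $C^2$-open condition. It holds, for example, for $u=(\cos t,\sin t,0)$ and $f=u+e_3$. ∎

**Remark 2.** In this example $f$ and $\dot f$ are always linearly independent, so the condition of [1] holds at every instant. The same proof applies on a short interval around any instant at which $V>0$ and $q\ne0$ for the leaf, and the family then varies $u$ at that instant. No number of derivatives of the readings at such an instant determines the orientation, even for the motions of Theorem 2.

## 5 Conclusion

For trees with ball joints, known geometry and ideal sensors away from the joint centres, the least number of inertial channels that admits a robustly observable motion is $3N+3$. For $N=2$, we proved the lower bound only when the accelerometer axes of each segment share one location. The minimum is attained with one triaxial gyroscope for the entire chain, so almost half of the $6N$ channels used in [1] can be removed on a $C^1$-dense open set of motions.

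These are observability results. We have not optimised the shake or computed the constants, and the stability estimate concerns one joint and perturbations that are small in $C^2$. It remains open whether natural motions such as gait contain a sufficient pattern of folds, and how accurately an estimator can use them in sampled, noisy data.
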